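# Random Relaxations Attain the Chebyshev Order: Accelerating Half-Space and Bregman Iterations without Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Random relaxation parameters are known to speed up steepest descent in practice, and super-relaxations ($\lambda_n>2$) have been proposed as a way to accelerate Bregman iterations. Fejér monotonicity explains why such methods converge, but it gives no gain over the unrelaxed method. We prove that random relaxation changes the order of complexity. Let the relaxations be independent and uniform on $[0,\rho]$, where $7/5\le\rho<3$. On a quadratic problem with condition number $\kappa$, the relaxed half-space iteration reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(\kappa/(\gamma\varepsilon)))$ steps with any prescribed probability. Here $\gamma$ is the share of the initial error in the top eigenspace, and the constant does not depend on the dimension or the spectrum. The method uses no momentum, memory or spectral bounds, whereas every constant relaxation has worst-case order $\kappa\log(1/\varepsilon)$. The case $\rho=2$ includes the randomly relaxed steepest descent of Raydan and Svaiter. We also obtain the asymptotic rate $\exp(-cn/\sqrt\kappa)$ for super-relaxed Bregman projections near a nondegenerate minimizer.

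## 1 Introduction

Many algorithms project the current point onto a half-space containing the solutions and then scale the step by a relaxation $\lambda_n$. Combettes and Madariaga [1] showed that in Hilbert space $\lambda_n$ may be random and may exceed $2$, provided $\mathbb E[\lambda_n(2-\lambda_n)]\ge0$. Zhang et al. [2] proposed a Banach–Bregman version and presented its descent inequality as an explanation of acceleration.

That inequality cannot explain a speed-up. Its descent term is proportional to $\mathbb E[\lambda_n(2-\lambda_n)]$, which is largest for $\lambda_n\equiv1$. Any gain must come from the effect of a relaxation on the *later* half-spaces. This paper measures that effect.

**Contributions.**

- **Accelerated complexity.** One fixed relaxation law reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$, in finite time and in every dimension (Theorem 3.1).
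- **Bregman geometry.** The same asymptotic rate holds for both types of relaxation in [2], for smooth potentials and nonquadratic objectives (Theorem 3.3).
- **A randomized Akaike theorem.** We classify the stationary regimes in which the iteration could stall. There is exactly one, and it produces very long steps often enough to accelerate (Theorem 4.4).

## 2 Related Work

### 2.1 Steepest descent and its relaxations

Akaike [3] represented steepest descent as a map on probability measures. He showed that it settles into a two-dimensional zigzag, whose worst-case order is $\kappa$. Raydan and Svaiter [4] multiplied the exact step by a random number in $[0,2]$. They proved convergence and observed a large speed-up in experiments. Van den Doel and Ascher [5] studied the chaotic behavior of such faster gradient methods.

### 2.2 Acceleration by stepsizes

Chebyshev stepsizes attain the order $\sqrt\kappa$ on quadratics [6], which is optimal in high dimension [7]. Inverse stepsizes with the arcsine distribution attain it asymptotically [8, 9], also for separable convex functions [10]. These rules are built from the endpoints of the spectrum or from estimates of them. On the full class of smooth strongly convex functions, predetermined nonnegative schedules cannot reach this order [11].

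### 2.3 Half-space and Bregman iterations

Polyak's method [12] and Pierra's extrapolated projections [13] are half-space iterations. Worst-case bounds for Polyak steps, and accelerated variants with momentum, are given in [14]. Kunstner et al. [15] study the Bregman projection onto the Polyak half-space, which is the unrelaxed step of our Algorithm 2.

### 2.4 Position of this work

To our knowledge, no bound of order better than $\kappa$ was known for uniformly random relaxations in general dimension. We use Akaike's representation and the classical fact that the arcsine law has constant logarithmic potential. We also borrow the idea of growth rates of rare components from stochastic population dynamics [16]. No theorem of [2] is used.

## 3 Main Results

Throughout, $\rho\in[7/5,3)$ is fixed. If $\lambda$ is uniform on $[0,\rho]$, then $\mathbb E[\lambda(2-\lambda)]=\rho-\rho^2/3>0$. Preliminaries are in Appendix A and proofs are in Appendix B.

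### 3.1 Randomly Relaxed Half-Space Iteration

Let $A$ be a self-adjoint operator on a real Hilbert space, with spectrum in $[\mu,L]\subset(0,\infty)$, and put $\kappa=L/\mu$. Let $z$ be the solution and let $p\ge1$ be an integer.

**Algorithm 1.** Given $G_0\ne z$, for $n=0,1,\dots$:

1. With $x_n=G_n-z$, set $U_n=\langle x_n,A^px_n\rangle/\langle x_n,A^{p+1}x_n\rangle$.
2. Draw $\lambda_n$ uniformly from $[0,\rho]$, independently of the past.
3. Set $G_{n+1}=G_n-\lambda_nU_nAx_n$.

For $p=1$ this is the relaxed projection onto $\{y:\langle y-z,Ax_n\rangle\le0\}$. Section 5 shows how the step is computed without knowing $z$. Put $\mathcal E_n=\langle x_n,A^{p-1}x_n\rangle$, and let $\gamma$ be the fraction of $\mathcal E_0$ carried by $\ker(A-L)$.

**Theorem 3.1 (Accelerated complexity).** *For every $\delta>0$ there is $C=C(\rho,\delta)$ with the following property. If $\gamma>0$ and $0<\varepsilon<1$, then with probability at least $1-\delta$,*
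$$
\mathcal E_n\le\varepsilon\,\mathcal E_0\qquad\text{for all }\ n\ge C\sqrt\kappa\,\log\frac{2\kappa}{\gamma\varepsilon}.
$$

In dimension $d$, we may take $L$ to be the largest eigenvalue present in $x_0$, so that $\gamma>0$. If $x_0$ has a uniformly random direction, then $\gamma\ge\delta^2/d$ with probability at least $1-\delta$.

The next statement is the classical zigzag example. It shows that a constant relaxation cannot replace the random one.

**Proposition 3.2 (Constant relaxations).** *Let $A=\operatorname{diag}(\mu,L)$ and $\lambda_n\equiv\lambda>0$. Some initial point with $\gamma>0$ satisfies $\mathcal E_n\ge\big(\frac{\kappa-1}{\kappa+1}\big)^{2n}\mathcal E_0$ for all $n$.*

### 3.2 Bregman Iteration with Super-Relaxations

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, and let $\phi$ be a Legendre function. Suppose that $f$ has a minimizer $z\in\operatorname{int}\operatorname{dom}\phi$, and that both functions are $C^2$ near $z$ with positive definite Hessians. Now $\kappa$ is the ratio of the extreme eigenvalues of $\nabla^2\phi(z)^{-1}\nabla^2f(z)$.

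**Algorithm 2.** For $n=0,1,\dots$:

1. Let $\tilde G_n$ be the Bregman projection of $G_n$ onto $\{y:f(G_n)+\langle\nabla f(G_n),y-G_n\rangle\le f(z)\}$.
2. Draw $\lambda_n$ uniformly from $[0,2\rho]$, independently of the past.
3. **Type A:** set $\nabla\phi(G_{n+1})=(1-\lambda_n)\nabla\phi(G_n)+\lambda_n\nabla\phi(\tilde G_n)$. **Type B:** set $G_{n+1}=(1-\lambda_n)G_n+\lambda_n\tilde G_n$.

**Theorem 3.3 (Asymptotic acceleration).** *There is $c=c(\rho)>0$ such that*
$$
\limsup_{n\to\infty}\frac1n\log\|G_n-z\|\le-\frac c{\sqrt\kappa}\tag{1}
$$
*holds in each of the following cases.*

1. *For Algorithm 1 in finite dimension, almost surely, from every initial point.*
2. *For either type of Algorithm 2, almost surely on the event that the iterates are defined and converge to $z$. The probability of this event tends to $1$ as $G_0\to z$.*
3. *For Algorithm 2 with $\phi=\frac12\|\cdot\|_2^2$ and $2\rho<3$, almost surely, from every initial point.*

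## 4 Algorithmic Analysis

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\rho$.

### 4.1 The Spectral Chain

Scale so that $L=1$ and $\mu=1/\kappa$. Let $w_n$ be the spectral measure of $A^{p/2}x_n$, let $\nu_n$ be its normalization, and let $R_n=\int t\,d\nu_n$. The stepsize is $h_n=\lambda_n/R_n$, and
$$
w_n=P_n^2\,w_0,\qquad P_n(t)=\prod_{j<n}(1-h_jt).
$$
Since $\mathcal E_n=\int t^{-1}dw_n$,
$$
\mathcal E_{n+1}=\big(1-\lambda_n(2-\lambda_n)q_n\big)\mathcal E_n,\qquad q_n=\frac{w_n([0,1])}{R_n\mathcal E_n}\in(0,1].\tag{2}
$$
Thus $(\mathcal E_n)$ is a supermartingale and $\mathcal E_{n+1}\le4\mathcal E_n$.

Let $\mathcal P$ be the compact space of probability measures on $[0,1]$, and put $\mathcal P_+=\mathcal P\setminus\{\delta_0\}$. For $\nu\in\mathcal P_+$ write
$$
m_k=\int t^kd\nu,\quad R=m_1,\quad D=m_2-R^2,\quad \sigma=\sqrt{m_3/m_1},\quad V=\nu([\tfrac12,1])^{-3/8}.
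$$
The sequence $(\nu_n)$ is a Markov chain. Its transition is defined on all of $\mathcal P_+$ by
$$
\nu'=Z^{-1}(1-\lambda t/R)^2\nu,\qquad Z=(1-\lambda)^2+\lambda^2D/R^2\le10/R.
$$
A prime on a state quantity denotes its value after one step. Define
$$
\ell(x)=\mathbb E\log|1-\lambda x|,\qquad g(\nu)=\tfrac12\mathbb E\log Z.
$$
A *steady law* is an invariant probability $\Pi$ on $\mathcal P_+$ with $\int\log(1/R)\,d\Pi<\infty$. Its growth rates are
$$
\Lambda_\Pi(t)=\int\ell(t/R)\,d\Pi,\qquad g_\Pi=\int g\,d\Pi.
$$
Finally, let $\mathcal T=\{(1-R)\delta_0+R\delta_1:0<R\le1\}$.

Informally, the mechanism is as follows. When only the two ends of the spectrum matter, a random step falls within $\kappa^{-1/2}$ of $1$ with probability of order $\kappa^{-1/2}$. It then almost removes the top component, and the next step has length of order $\kappa$. The difficulty is to show that intermediate eigenvalues do not obstruct this event.

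### 4.2 Drift over Two Steps

If $D>0$, let $a<b$ be the nodes of the two-point Gauss quadrature of $\nu$, and put $K=2R\sqrt{Db}/(\rho m_3)$. If $D=0$, put $a=R$ and $K=0$. Define
$$
\psi(a,t)=\pi\,\mathbb E\Big[\sqrt a-\sqrt{(a-\lambda t)_+}\Big].
$$
This function is nondecreasing in $t$ and lies within constant factors of $\min(\sqrt a,t/\sqrt a)$.

**Lemma 4.1 (Two-step drift).** *Let $\nu\in\mathcal P_+$ and $F(r)=\mathbb P(R'<r)$.*

1. *We have $K\le2\sqrt R/\sigma$, $\ F(r)\le6\sqrt{r/\sigma}$, and $|F(r)-K\sqrt{(r-a)_+}|\le Cr/\sigma$.*
2. *For $t>0$ we have $\mathbb E\log(1+t/R')\le C(\sqrt{tR}+t)/\sigma$ and*
$$\mathbb E\,\ell(t/R')=-K\psi(a,t)+t\,\Theta(\nu,t),\qquad|\Theta(\nu,t)|\le C/\sigma.$$
3. *Let $t_k\to0$. Let probabilities $\Pi_k$ on $\mathcal P_+$ converge to a law carried by $\mathcal T$, with $\sup_k\int Vd\Pi_k<\infty$. Then $\limsup_k\int\Theta(\cdot,t_k)\,d\Pi_k\le-1/5$.*

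### 4.3 Stationary Regimes

**Lemma 4.2 (Two-point chain).** *There is a unique invariant law $\Pi_*$ on $\mathcal T\setminus\{\delta_1\}$. It is steady, and under it $R$ has a positive density on $(0,1)$. Moreover, $\Lambda_{\Pi_*}(1)=0$ and $\Lambda_{\Pi_*}(t)<0$ for $0<t<1$.*

**Lemma 4.3 (Attraction).** *Let $t_0>0$ be sufficiently small and put $J=(t_0,20/21]$. There is $s\in(0,\min(t_0,1/21))$ such that, for every $\beta>0$, some $\epsilon>0$ has the following property. If*
$$
\nu_0((20/21,1))=0,\quad\nu_0([0,s])\ge\tfrac12,\quad\nu_0(\{1\})\ge\beta,\quad\nu_0(J)\le\epsilon,
$$
*then $\nu_n(J)\to0$ with probability at least $1/2$.*

**Theorem 4.4 (Classification).** *Every steady law satisfies $g_\Pi\le\min(0,\Lambda_\Pi(1))$. If $g_\Pi=\Lambda_\Pi(1)=0$, then $\Pi=\Pi_*$.*

## 5 Applications

### 5.1 Steepest Descent

Let $f(G)=\frac12\langle G,AG\rangle-\langle y,G\rangle$ and $p=2$. Then $Ax_n=\nabla f(G_n)$, $U_n$ is the exact line-search step, and $\mathcal E_n=2(f(G_n)-\min f)$. With $\rho=2$, Theorem 3.1 gives the complexity of the method of Raydan and Svaiter. This method never increases $f$.

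### 5.2 Extrapolated Projections

Let $BG=y$ be a consistent linear system and let $z$ be the solution nearest to $G_0$. Take $p=1$ and $A=B^\top B$ on the row space of $B$. Then
$$
G_{n+1}=G_n-\lambda_n\frac{\|BG_n-y\|^2}{\|B^\top(BG_n-y)\|^2}B^\top(BG_n-y).
$$
For normalized rows this is the extrapolated parallel projection method [1, 13] with all rows active. By Theorem 3.1, its complexity is linear in the condition number of $B$, up to the logarithm. With a constant relaxation the worst case is quadratic.

### 5.3 Polyak Steps and Entropic Geometry

Theorem 3.3(3) applies to Polyak's stepsize multiplied by a uniform variable on $[0,2.8]$. This super-relaxation satisfies $\mathbb E[\lambda(2-\lambda)]>0$, so it retains the usual Fejér inequality in expectation. For $\phi(x)=\sum_ix_i\log x_i$, Type A is a multiplicative update. In that case (1) holds locally, with $\kappa$ the ratio of the extreme eigenvalues of $\operatorname{diag}(z)\nabla^2f(z)$.

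## 6 Conclusion and Outlook

- **Random relaxation accelerates.** It gives the Chebyshev order without any information about the spectrum.
- **The gain comes from rare long steps.** The one-step Fejér inequality does not detect them.
- **The effect persists in Bregman geometry**, for both primal and dual relaxation.

**Outlook.** Our constants come from compactness and are not explicit. The Bregman result is finite-dimensional and asymptotic, and all gradients are exact. Three questions remain:

1. What is the sharp constant in (1)?
2. Can the term $\log(1/\gamma)$ be removed?
3. Which other relaxation laws accelerate, including uniform laws with $\rho<7/5$?

## A Notation and Preliminaries

### A.1 Notation and Elementary Facts

Let $\mathcal F_j$ be generated by $\nu_0,\lambda_0,\dots,\lambda_{j-1}$. We write $K_j,a_j,\sigma_j,V_j$ for the values at $\nu_j$. Put
$$
M_j=\int P_j^2\,d\nu_0,\qquad\hat\Pi_j=\frac1j\sum_{i<j}\delta_{\nu_i}.
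$$

**Moments.** Log-convexity gives $R\le m_2/m_1\le\sigma\le m_3/m_2\le1$. Since $\sigma^3\ge m_3\ge\nu([\frac12,1])/8$,
$$
1/\sigma\le2V^{8/9},\qquad1/R\le2V^{8/3}.\tag{3}
$$
The function $V$ is lower semicontinuous. The functions $g$ and $K$ are continuous on $\mathcal P_+$, and $-C\le g\le\frac12\log(10/R)$. For $\lambda\ne1$ the map $\nu\mapsto\nu'$ is continuous on $\mathcal P_+$, so the chain is Feller there.

**The function $\ell$.** Direct integration gives
$$
\ell(x)=\Big(1-\frac1{\rho x}\Big)\log|1-\rho x|-1,\qquad(x\ell(x))'=\log|1-\rho x|.
$$
We use the following consequences.

- $\ell$ is negative on $(0,x_*)$ and positive on $(x_*,\infty)$, where $\rho x_*>9/2$.
- $x\ell(x)$ is convex on $[1/\rho,\infty)$.
- $x\ell'(x)=1+\log(\rho x-1)/(\rho x)\ge1/6$ when $\rho x\ge4/3$, and in particular when $x\ge20/21$.
- $\ell'(0)=-\rho/2$, and $\ell'$ is bounded apart from a logarithmic singularity at $1/\rho$.
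- $-C\min(x,1)\le\ell(x)\le\log(1+3x)$, and $\ell(x)-\log x$ has a finite limit at infinity.

**Grids.** By Markov's polynomial inequality, the supremum of $|P|$ on an interval, for $P$ of degree at most $m$, is at most twice its maximum on any $4m^2$ or more equally spaced points spanning that interval.

### A.2 Preliminary Results

**Lemma A.1 (Near the top).** *There is $\beta_0\in(0,1/2)$ such that, for $20/21\le t\le1$ and any initial state,*
$$
\mathbb E\,|P_j(t)/P_j(1)|^{\beta_0}\le e^{-c(1-t)j}.
$$

**Lemma A.2 (Recovery of the top).** *There are $C_1\ge1$ and $\bar t\in(0,1/2)$ such that $\mathbb EV'\le C_1V$ always. If $\nu((\bar t,\frac12))\le\nu([\frac12,1])$, then $\mathbb EV'\le V/(4C_1)+2C_1$.*

Fix a dense sequence $(\chi_k)$ in the unit ball of $C(\mathcal P)$. Call a trajectory *$n$-typical* if the quantities
$$
\log|P_j(t)|-\sum_{i<j}\ell(t/R_i),\qquad\tfrac12\log M_j-\sum_{i<j}g(\nu_i),\qquad\sum_{i<j}\big(\chi_k(\nu_{i+1})-\mathbb E[\chi_k(\nu_{i+1})\mid\mathcal F_i]\big)
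$$
have absolute value at most $n^{2/3}$ for all $j\le4n$, $k\le n$ and $t\in n^{-3}\mathbb Z\cap[0,1]$.

**Lemma A.3 (Averaging).** *A trajectory is $n$-typical with probability at least $1-Cn^{-2}$.*

*Consider a sequence of $n$-typical trajectories with $n\to\infty$, and times $j\in[n,4n]$ for which $\int\log(1/R)\,d\hat\Pi_j$ is bounded. Along a subsequence, $\hat\Pi_j$ converges to a steady law $\Pi$, and*
$$
\Xi=\lim\int\log(1/R)\,d\hat\Pi_j-\int\log(1/R)\,d\Pi\ge0
$$
*exists. For every nondegenerate compact interval $I\subset(0,1]$,*
$$
\lim\frac{\log|P_j(1)|}j=\Lambda_\Pi(1)+\Xi,\quad
\limsup\frac{\log\sup_I|P_j|}j\le\max_I\Lambda_\Pi+\Xi,\quad
\limsup\frac{\log M_j}{2j}\le g_\Pi+\frac\Xi2.
$$

## B Proofs

### B.1 Proofs of Appendix A

#### Proof of Lemma A.1

Put $\eta=1-t$ and $Y=\log|(1-ht)/(1-h)|$, where $h$ is uniform on $[0,\rho/R]$. The density of $h$ is at most $1$, and
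$$
\mathbb EY=\ell(t/R)-\ell(1/R)\le-\eta/6.
$$
If $|1-h|\ge4\eta$, then $|Y|\le2\eta(1+|1-h|^{-1})\le1$. On the remaining set write $h=1+\eta v$, so that $Y=\log(|1-vt|/|v|)$. Integrating over both sets gives $\mathbb E[Y^2e^{|Y|/2}]\le C\eta$. Hence $\mathbb Ee^{\beta Y}\le1-\beta\eta/6+C\beta^2\eta$ for $0<\beta\le1/2$. Choose $\beta$ small and iterate. ∎

#### Proof of Lemma A.2

We have $\mathbb E|1-\lambda x|^{-3/4}\le Cx^{-3/4}$ for all $x>0$. Jensen's inequality for $\nu$ conditioned on $[\frac12,1]$ gives
$$
\mathbb EV'\le V\,(10/R)^{3/8}\max_{1/2\le t\le1}\mathbb E|1-\lambda t/R|^{-3/4}\le C_1R^{3/8}V.
$$
Under the extra hypothesis, $R\le\bar t+2\nu([\frac12,1])$. Thus $\mathbb EV'\le C_1\bar t^{3/8}V+2C_1$. Choose $\bar t$ small. ∎

#### Proof of Lemma A.3

For complex $\zeta$, the ratio $|1-\lambda\zeta|/(1+|\zeta|)$ is at most $3$, and it is below $v$ with probability at most $Cv$. So the centered variables $\log|1-\lambda\zeta|$ have a uniformly bounded exponential moment. This covers $\frac12\log Z$, for which $\zeta=1+i\sqrt D/R$. The martingale Bernstein inequality and a union bound give failure probability at most $Cn^4e^{-cn^{1/3}}$.

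Take a weak limit $\Pi$ on $\mathcal P$. Lower semicontinuity shows that $\int\log(1/R)\,d\Pi<\infty$ and $\Xi\ge0$. Thus $\Pi$ is carried by $\mathcal P_+$. The third typicality condition and the Feller property show that $\Pi$ is invariant.

The function $\ell(t/R)-\log(1/R)$ extends continuously to $I\times[0,1]$. Therefore $\int\ell(t/R)\,d\hat\Pi_j\to\Lambda_\Pi(t)+\Xi$ uniformly on $I$. Typicality and the grid bound give the first two limits. The last follows because $g-\frac12\log(1/R)$ is continuous on $\mathcal P_+$ and bounded above. ∎

### B.2 Proofs of Section 4

#### Proof of Lemma 4.1

After a step $h$, the new mean is
$$
R'(h)=\frac{m_1-2hm_2+h^2m_3}{1-2hm_1+h^2m_2},
$$
and $h$ is uniform on $[0,H]$, where $H=\rho/R$.

**A general bound.** The numerator is at least $R(1-h\sigma)^2$, and the denominator is at most $1+h^2R\sigma$. If $R'(h)<r\le\sigma/4$, then
$$
(1-h\sigma)^2<\frac rR+\frac r\sigma\big(2+2(1-h\sigma)^2\big),
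$$
so $(1-h\sigma)^2<6r/R$. Consequently
$$
F(r)\le4\sqrt{rR}/\sigma+\mathbf 1_{r>\sigma/4}\le6\sqrt{r/\sigma}.\tag{4}
$$

**An exact formula for small $r$.** Suppose $D>0$. The Gauss quadrature has the same moments as $\nu$ up to order three. Hence $R'$ attains its minimum $a$ at $h=1/b\in(0,H)$. Also $m_3/m_2\le b$ and
$$
Db\le D(a+b)=m_3-Rm_2\le m_3.
$$
The last inequality gives $K\le2\sqrt R/\sigma$.

The measure $(1-Ht)^2\nu$ has mass at most $1$ on $[0,1/H]$. By Jensen's inequality it has mass at least $(\rho-1)^2\ge4/25$ above $1/H$. Thus $R'(H)>R/25$, while $R'(0)=R$.

For $a<r\le R/25$, the set $\{h:R'(h)<r\}$ is therefore an interval inside $(0,H)$. Its endpoints are the roots of
$$
(m_3-rm_2)h^2-2(m_2-rm_1)h+m_1-r,
$$
whose discriminant is $4D(r-a)(b-r)$. It follows that
$$
F(r)=K\sqrt{(r-a)_+}\;\frac{\sqrt{1-r/b}}{1-rm_2/m_3}\qquad(r\le R/25).
$$
Put $\Delta(r)=F(r)-K\sqrt{(r-a)_+}$. This formula and (4) give
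$$
|\Delta(r)|\le\begin{cases}C\sqrt R\,r^{3/2}/\sigma^2,&r\le R/25,\\ C\sqrt{rR}/\sigma+\mathbf 1_{r>\sigma/4},&r>R/25.\end{cases}\tag{5}
$$
These bounds also hold when $D=0$, since then $R'=R$. They imply $|\Delta(r)|\le Cr/\sigma$ and $\int_0^\infty|\Delta(r)|r^{-2}dr\le C/\sigma$. This proves part 1.

**The drift.** We have $\mathbb E\ell(t/R')=\int_0^\infty\ell'(x)F(t/x)\,dx$. The term $K\sqrt{(r-a)_+}$ of $F$ contributes
$$
K\int_0^\infty\ell\Big(\frac t{a+v^2}\Big)dv=-K\psi(a,t),
$$
because $\int_0^\infty\log\frac{|v^2+a-y|}{v^2+a}\,dv=\pi(\sqrt{(a-y)_+}-\sqrt a)$. The remainder is $t\Theta$, where
$$
\Theta(\nu,t)=\int_0^\infty\ell'(t/r)\,\Delta(r)\,r^{-2}dr.
$$
Where $t/r\in[\frac1{2\rho},\frac2\rho]$, use $|\Delta(r)|\le Cr/\sigma$ and the local integrability of $\ell'$. Elsewhere $\ell'$ is bounded. Thus $|\Theta|\le C/\sigma$. The same calculation with $\log(1+x)$ in place of $\ell$ gives $\mathbb E\log(1+t/R')\le\pi K\sqrt t+Ct/\sigma$. This proves part 2.

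**The sign of the remainder.** Let $\nu\in\mathcal T$ with $R<1$, and put $u=\sqrt{R/(1-R)}$. Then $u'=|u-\lambda(u+1/u)|$ has density
$$
v\mapsto\frac{\mathbf 1_{v<u}+\mathbf 1_{v<\hat u}}{u+\hat u},\qquad\hat u=(\rho-1)u+\frac\rho u.\tag{6}
$$
Here $a=0$ and $K=2/(u+\hat u)$. For small $r_1$,
$$
\int_{r_1}^\infty\frac{F(r)}{r^2}dr=\mathbb E\frac1{\max(R',r_1)}=1-\frac1{u\hat u}+2K\sqrt{\frac{1-r_1}{r_1}}.
$$
Hence $\int_0^\infty\Delta(r)r^{-2}dr=1-1/(u\hat u)\ge1-1/\rho$. For $\nu=\delta_1$ the integral equals $1$.

Now let $\nu_k\to\nu\in\mathcal T$ and $t_k\to0$. By (5), the region near the singularity of $\ell'$ contributes $O(\sqrt{t_k})$, and dominated convergence applies elsewhere. Therefore
$$
\lim\Theta(\nu_k,t_k)\le-\frac\rho2\Big(1-\frac1\rho\Big)\le-\frac15.
$$
Part 3 follows by Skorokhod representation, since (3) makes $1/\sigma$ uniformly integrable. ∎

#### Proof of Lemma 4.2

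**Existence and uniqueness.** The density (6) is at most $1$. Also
$$
\sqrt{u'}\le\sqrt{|1-\lambda|}\sqrt u+2/\sqrt u,\qquad\mathbb E\sqrt{|1-\lambda|}<1.
$$
So the moments $\mathbb Eu_n^{\pm1/2}$ stay bounded, and the Feller property yields an invariant law with these moments finite. By (6), every invariant law has a density that is positive near zero. Two ergodic laws therefore cannot be mutually singular, which proves uniqueness. Since $\log u'-\log u=\log|1-\lambda/R|$, we obtain $\Lambda_{\Pi_*}(1)=0$.

**The stationary equation.** Let $\xi(r)$ be the stationary density of $u$ at $v=\sqrt{r/(1-r)}$, multiplied by $1+v^2$. It is proportional to the density of $R$ with respect to the arcsine law on $[0,1]$. Changing variables in (6) gives
$$
2\rho(1-r)\xi(r)=\int_r^1\xi+\int_{S_r}\xi,\qquad
S_r=\Big\{R\in(0,1):\frac{\rho^2}R+\frac{(\rho-1)^2}{1-R}>\frac1{1-r}\Big\}.
$$
For $r<r_*:=1-(2\rho-1)^{-2}$ we have $S_r=(0,1)$. Differentiating,
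$$
\xi(r)=\xi(0)(1-r)^{-1+1/(2\rho)}\qquad(r\le r_*).
$$
So $\xi$ is strictly increasing on $[0,r_*]$, and $r_*>2/9$.

For $r\ge r_*$, the set $S_r$ contains the disjoint intervals
$$
(0,\rho^2(1-r))\subset(0,r_*)\qquad\text{and}\qquad(1-(\rho-1)^2(1-r),1)\subset(\tfrac34,1).
$$
Put $m=\inf_{[2/9,1)}\xi$ and suppose that $m<\xi(2/9)$. The infimum is then approached on $[r_*,1)$. Hence $2\rho m\ge(1+(\rho-1)^2)m+\rho^2\xi(0)$, that is,
$$
\frac m{\xi(0)}\ge\frac1{1-2(1-1/\rho)^2}.
$$
The right side is at least $49/41>(9/7)^{2/3}$ for $\rho\ge7/5$, and at least $9/7$ for $\rho\ge3/2$. It thus always exceeds $\xi(2/9)/\xi(0)=(9/7)^{1-1/(2\rho)}$, a contradiction. We conclude that $\xi\ge\xi(2/9)$ on $[2/9,1)$.

**Comparison with the arcsine law.** Let $0<t\le1/\rho$. Under the arcsine law, $\log|1-y/R|$ has mean zero for every $y\in[0,1]$. Hence so does $\ell(t/R)$.

The function $\ell(t/R)$ is positive for $R<r_0$ and negative for $R>r_0$, where $r_0=t/x_*<2/9$. The function $\xi(R)-\xi(r_0)$ has the opposite signs. Integrating their product against the arcsine law gives $\Lambda_{\Pi_*}(t)<0$.

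Finally, $t\Lambda_{\Pi_*}(t)$ is convex on $[1/\rho,1]$, negative at $1/\rho$ and zero at $1$. It is therefore negative on $[1/\rho,1)$. ∎

#### Proof of Lemma 4.3

**Nearby invariant laws.** We claim that there is $c_0>0$ with the following property for all small $t_0\le\bar t$. If an invariant law $\Pi$ is carried by $\{\nu:\nu((t_0,1))=0,\ \nu(\{1\})>0\}$, then
$$
\Lambda_\Pi(t)\le-c_0t\qquad(0<t\le20/21).\tag{7}
$$
Lemma A.2 gives $\mathbb E[V_n\mid\nu_0]\le4^{-n}V_0+4C_1$. Applying invariance to truncations of $V$ yields $\int Vd\Pi\le4C_1$.

If the claim fails, there are such laws $\Pi_k$ with $t_0\to0$, and points $t_k$ with $\Lambda_{\Pi_k}(t_k)>-t_k/k$. A subsequence converges to an invariant law on $\mathcal T$. This limit is a mixture of $\Pi_*$ and the point mass at the state $\delta_1$.

If $t_k\to t>0$, uniform integrability contradicts $\Lambda_{\Pi_*}(t)<0$ and $\ell(t)<0$. If $t_k\to0$, invariance gives $\Lambda_{\Pi_k}(t_k)\le t_k\int\Theta(\cdot,t_k)\,d\Pi_k$, which contradicts Lemma 4.1(3). This proves (7).

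**Estimates before exit.** Let $T$ be the first $j$ with $\nu_j(J)>\nu_j(\{1\})/(j+1)$. Before $T$, Lemma A.2 gives
$$
\mathbb E[V_{j+1}\mathbf 1_{j<T}]\le\beta^{-3/8}+4C_1,\qquad
\mathbb E[V_{j+1}^{1/2}\mid\mathcal F_j]\le\tfrac12V_j^{1/2}+\sqrt{2C_1}.
$$
Let $\omega$ be $\nu_0$ conditioned on $[0,s]$. Jensen's inequality gives
$$
\tfrac12\log M_n\ge-\tfrac12\log2+\sum_{j<n}\int\log|1-h_jt|\,d\omega.
$$
The $j$th summand has bounded conditional variance. By (3), its conditional mean is at least $-C(s/R_j)^{3/16}\ge-Cs^{3/16}V_j^{1/2}$.

For a martingale $N_n$ whose increments have second moments at most $B$, the Hájek–Rényi inequality gives
$$
\mathbb P\Big(\sup_{n\ge n_0}|N_n|/n>\eta\Big)\le\frac{2B}{\eta^2n_0}.
$$
Apply this to the martingale parts of $\sum V_j^{1/2}$ and of the sum above, and use Lemma A.3. For large $n_0$, independent of $\epsilon$, the following holds with probability at least $3/4$. For every finite $n\in[n_0,T]$, the trajectory is $n$-typical and
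$$
\sum_{j\le n}V_j^{1/2}\le C_2n,\qquad\tfrac12\log M_n\ge-C_3s^{3/16}n.\tag{8}
$$
The constants $C_2,C_3$ depend only on $\rho$. Choose $s$ so that $C_3s^{3/16}\le c_0t_0/4$.

**No late exit.** Take any sequence of such trajectories with $n\le T$ and $n\to\infty$. By (8) and (3), Lemma A.3 applies with $\Xi=0$. By the definition of $T$ and lower semicontinuity, each limit law is of the kind covered by (7). After enlarging $n_0$, we therefore have $\sup_J|P_n|\le e^{-c_0t_0n/2}$ on all these trajectories.

With (8), this gives
$$
\nu_n(J)\le e^{-c_0t_0n/2},\qquad\nu_n(\{1\})\ge(C_2n)^{-16/3}-\nu_n(J).
$$
For large $n_0$, these bounds exclude $n_0\le T<\infty$. They also give $\nu_n(J)\to0$ when $T=\infty$.

**No early exit.** One step multiplies $\nu_j(J)/\nu_j(\{1\})$ by at most $(1+h_j)^2/(1-h_j)^2$. The conditional density of $h_j$ is at most $1$, so these factors are uniformly tight. Hence $\mathbb P(T<n_0)\le1/4$ when $\epsilon$ is small. ∎

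#### Proof of Theorem 4.4

By ergodic decomposition it suffices to treat an ergodic $\Pi$. Run the chain in stationarity.

**Growth rates on the support.** Almost surely a step does not change the support of $\nu$. By ergodicity, this support is a deterministic set $\Sigma$.

Let $t\in\Sigma$ and let $I$ be an interval that is a neighborhood of $t$ in $[0,1]$. The positive stationary sequence $\nu_n(I)\le\sup_IP_n^2/M_n$ cannot tend to zero. Birkhoff's theorem and Lemma A.3 give $(2n)^{-1}\log M_n\to g_\Pi$ and $\Xi=0$. Shrinking $I$, we obtain
$$
\Lambda_\Pi(t)\ge g_\Pi\qquad(t\in\Sigma).
$$
For $t=0$, use instead the bound $\sup_{[0,s]}|P_n|\le\prod_{j<n}(1+3s/R_j)$ and let $s\to0$.

Since $\min\Sigma\le R$ and $\ell<0$ on $(0,1]$, we get $g_\Pi\le0$. Equality forces $0\in\Sigma$.

Since $R\le\max\Sigma$, the function $\Lambda_\Pi$ is strictly increasing on $[\frac{20}{21}\max\Sigma,1]$. Hence $g_\Pi\le\Lambda_\Pi(1)$. Equality forces $\Sigma\cap[20/21,1]=\{1\}$.

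**Excluding interior points.** Assume that both equalities hold and that $\Sigma$ meets $(0,1)$. Choose $t_0$ in Lemma 4.3 so small that $\nu(J)>0$ almost surely, and take the corresponding $s$. We construct steps leading into the region of that lemma.

First use $h=1/2$ repeatedly. Since $0\in\Sigma$, we reach a state with $\nu([0,s])\ge3/4$. Let $2\beta>0$ be its mass at $1$.

From then on, choose $h\in[1,2]$ with $(1-h)^2=\int(1-ht)^2d\nu$. Such an $h$ exists by the intermediate value theorem, and it preserves $\nu(\{1\})$. The factor $|1-ht|$ is

- at least $1-hs$ on $[0,s]$;
- at most $1-hs$ on $(s,20/21]$;
- at most $\max(1-ht_0,19/21)$ on $J$.

Thus $\nu([0,s])$ does not decrease, and $\nu(J)$ decays geometrically. All these steps are admissible, because $R<1/2$ and so $\lambda=hR<1$.

After finitely many steps, $\nu(J)<\epsilon$. By continuity, an open set of relaxation sequences leads to a state satisfying the hypotheses of Lemma 4.3. Hence $\nu_n(J)\to0$ with positive probability. This is impossible for a positive stationary sequence.

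Therefore $\Sigma=\{0,1\}$, and Lemma 4.2 gives $\Pi=\Pi_*$. ∎

### B.3 Proofs of Section 3

#### Proof of Theorem 3.1

**Reduction.** Consider any sequence of problems, horizons $n$ and numbers $\mathcal L\to\infty$ such that
$$
\mathcal L\ge\log(n\kappa/\gamma),\qquad\mathcal L=o(n\sqrt\mu).\tag{9}
$$
All limits below are along this sequence. We show that the event
$$
\mathcal S=\{e^{-\mathcal L}\le\mathcal E_j/\mathcal E_0\le e^{\mathcal L}\ \text{ for all }j\le4n\}
$$
has probability tending to zero.

This proves the theorem. Indeed, if the theorem failed for arbitrarily large $C$, we could take $n$ to be the integer part of a quarter of the stated threshold, and $\mathcal L=2\log(2n\kappa/(\gamma\varepsilon))$. Then (9) holds. By the supermartingale maximal inequality, $\mathcal E_j/\mathcal E_0$ exceeds $e^{\mathcal L}$ with probability $o(1)$. After falling below $e^{-\mathcal L}$, it returns above $e^{-\mathcal L/2}\le\varepsilon$ with probability $o(1)$. So the failure probability would tend to zero, a contradiction.

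**Step 1: slow trajectories equidistribute.** Consider $n$-typical trajectories in $\mathcal S$ and times $j\in[n,4n]$. We have
$$
\gamma P_j(1)^2\le e^{\mathcal L},\qquad|\log M_j|\le2\mathcal L,\qquad\nu_0(\{1\})\ge\gamma.
$$
Since $\ell(1/R)\ge\log(1/R)-C$, the first inequality bounds $\int\log(1/R)\,d\hat\Pi_j$. For any limit in Lemma A.3,
$$
\Lambda_\Pi(1)+\Xi\le0\le g_\Pi+\Xi/2.
$$
Theorem 4.4 forces $\Xi=0$ and $\Pi=\Pi_*$. Thus $\hat\Pi_j\to\Pi_*$ uniformly over these trajectories and times. By Lemmas A.3 and 4.2, for each fixed $t_1>0$, the ratio $\sup_{[t_1,20/21]}|P_j|/|P_j(1)|$ decays exponentially in $n$.

On $[20/21,1-\sqrt\mu]$, use Lemma A.1 and a union bound over a grid and over $j$. Outside an event of probability $Cn^3e^{2\mathcal L-cn\sqrt\mu}=o(1)$, we have $|P_j(t)/P_j(1)|\le2e^{-2\mathcal L}$ there.

So, for each fixed $t_1>0$, on $\mathcal S$ apart from an event of probability $o(1)$,
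$$
\nu_j([t_1,1-\sqrt\mu])\le\mu\,\nu_j(\{1\})\qquad(n\le j\le4n).\tag{10}
$$
Convergence to $\Pi_*$ requires $\mu\to0$, so we may assume this from now on.

**Step 2: moment bounds.** Apply (10) with $t_1=\bar t$. Let $T_1$ be the first $j\ge n$ at which the extra hypothesis of Lemma A.2 fails. For $j\ge2n$,
$$
\mathbb E[V_j\mathbf 1_{j\le T_1}]\le(4C_1)^{-n}C_1^nV_0+4C_1\le5C_1.
$$
Fix a large number $B$. After discarding probability $C/B+o(1)$ from $\mathcal S$, we have
$$
\sum_{j=2n}^{4n}V_j\le Bn,\qquad\text{and hence}\qquad\sum_{j=2n}^{4n}\frac1{\sigma_j}\le2Bn.\tag{11}
$$
For $j\in[3n,4n]$, the empirical law of $\nu_{2n},\dots,\nu_{j-2}$ also converges to $\Pi_*$. By Lemma 4.1(3), there is a fixed $t_1=t_1(B)\in(0,1/4)$ such that, for large $n$,
$$
\sum_{i=2n}^{j-2}\Theta(\nu_i,t)\le-n/6\qquad(0<t\le2t_1,\ \ 3n\le j\le4n).\tag{12}
$$
Otherwise we could extract a subsequence with $t\to0$ contradicting that lemma. We impose (10) for this $t_1$ as well.

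Let $T_2$ be the first time that $\mathcal E_j<e^{-\mathcal L}\mathcal E_0$, capped at $4n+1$. By (2), $\sum_{j<T_2}\lambda_j(2-\lambda_j)q_j\le\mathcal L+1$. Thus $\mathbb E\sum_{j<T_2}q_j\le C\mathcal L$. Discarding probability $o(1)$, we have
$$
\sum_{j\le4n}q_j\le\sqrt{n\sqrt\mu\,\mathcal L}.\tag{13}
$$

**Step 3: an active scale has accumulated little drift.** For $k\ge0$ with $\alpha_k=2^k\mu\le t_1$, put
$$
I_k=[\alpha_k,2\alpha_k),\qquad s_{k,j}=\frac1{\mathcal E_j}\int_{I_k}\frac{dw_j}t,\qquad N_k=\sqrt{n\sqrt{\alpha_k}\,\mathcal L}\ \ge\mathcal L.
$$
Let $X_i(t)=\log|1-h_it|$. For $X=\log|1-\lambda x|$ we have $\mathbb E[X^2e^{X_+/4}]\le C\min(x^2,x^{1/3})$. Together with (4), this gives, for $0<\beta\le1/4$,
$$
\log\mathbb E[e^{\beta X_i(t)}\mid\mathcal F_{i-1}]\le\beta\,\mathbb E[X_i(t)\mid\mathcal F_{i-1}]+C\beta^2\sqrt t/\sigma_{i-1}.
$$
The variable $X_i$ is $\mathcal F_{i+1}$-measurable. So the even and the odd indices each give an exponential supermartingale.

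Apply the maximal inequality at level $e^{4\mathcal L}$, with $\beta=\mathcal L/N_k$, on a grid of $O(n^2)$ points in each block. By (11), after discarding probability $o(1)$,
$$
\sum_{i=2n+1}^{j-1}\big(X_i(t)-\mathbb E[X_i(t)\mid\mathcal F_{i-1}]\big)\le C_BN_k\tag{14}
$$
for all $j\le4n$, all $k$ and all grid points $t$ of $\bar I_k$. Call the remaining part of $\mathcal S$ the *good event*.

On the good event, suppose that $s_{k,j}\ge8^{-k}/5$ for some $j\in[3n,4n]$. Then
$$
\sup_{I_k}|P_j/P_{2n+1}|^2\ge s_{k,j}\,\mathcal E_j/\mathcal E_{2n+1}\ge e^{-6\mathcal L}.
$$
Combine the grid bound, (14), Lemma 4.1(2) and (12). This gives
$$
\sum_{i=2n}^{j-2}K_i\psi(a_i,\alpha_k)+n\alpha_k/6\le C_BN_k.
$$
Define $y_{k,i}=K_i\psi(a_i,\alpha_k)+\alpha_k/\sigma_i+q_i$. The two remaining terms, $i=j-1$ and $i=j$, satisfy $K_i\psi(a_i,\alpha_k)\le C(1+\alpha_k/\sigma_i)$. Using (11) and (13), we conclude that on the good event
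$$
s_{k,j}\ge8^{-k}/5\quad\Longrightarrow\quad\sum_{i=3n}^jy_{k,i}\le C_B'N_k\qquad(3n\le j\le4n).\tag{15}
$$

**Step 4: little drift allows few active times.** This step is not conditioned on the good event. Fix a block with $w_0(I_k)>0$. Write
$$
\alpha=\alpha_k,\qquad\beta=\frac1{k+1},\qquad\Phi_j=s_{k,j}^{\beta/2}\in[0,1].
$$
Let $\omega_j$ be the normalization of $t^{-1}w_j|_{I_k}$. Jensen's inequality gives $\Phi_{j+1}\ge\Phi_je^{\beta Y_j}$, where
$$
Y_j=\int\log|1-h_jt|\,d\omega_j-\tfrac12\log(\mathcal E_{j+1}/\mathcal E_j).
$$
The second term, including its sign, has nonnegative conditional mean and is at least $-\log2$. Hence $Y_j\ge2$ whenever $R_j<\alpha/20$ and $\lambda_j\ge1$. From $e^y\ge1+y+y_+^2/2$ we obtain
$$
\mathbb E[\Phi_{j+1}-\Phi_j\mid\mathcal F_j]\ge\beta\Phi_j\int\big(\ell(t/R_j)+c\beta\,\mathbf 1_{R_j<\alpha/20}\big)\,d\omega_j.\tag{16}
$$

We apply (16) at time $j+1$ and replace $\Phi_{j+1}\omega_{j+1}$ by $\Phi_j\omega_j$. When $\alpha/R_j$ and $q_j$ are small, the relative density of these two measures is $1+O(\alpha/R_j+q_j)$. In all cases, their total variation distance is therefore at most $C(\min(1,\alpha/R_j)+q_j)$.

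The integrand is at most $C\log(1+\alpha/R_{j+1})$ in absolute value. By Lemma 4.1(2) and $R_j\le\sigma_j$, the replacement changes the conditional expectation of the integral by at most
$$
C\big(\min(1,\alpha/R_j)+q_j\big)\frac{\sqrt{\alpha R_j}+\alpha}{\sigma_j}\le C\Big(\frac\alpha{\sigma_j}+q_j\Big).
$$
Parts 1 and 2 of Lemma 4.1 now give
$$
\mathbb E[\Phi_{j+2}-\Phi_{j+1}\mid\mathcal F_j]\ge c\beta^2\Phi_jK_j\sqrt{(\alpha/20-a_j)_+}-C\beta y_{k,j}.
$$

Define the $\mathcal F_j$-measurable event
$$
\mathcal A_{k,j}=\{s_{k,j}\ge8^{-k}/5,\ \ K_j\ge1/4,\ \ a_j\le80\alpha_k\}.
$$
On this event $\Phi_j\ge8^{-1/2}$ and $\sqrt{(\alpha/20-a_j)_+}+\psi(a_j,\alpha)\ge c\sqrt\alpha$. Consequently
$$
\mathbb E[\Phi_{j+2}-\Phi_{j+1}\mid\mathcal F_j]\ge c\beta^2\sqrt\alpha\,\mathbf 1_{\mathcal A_{k,j}}-C\beta y_{k,j}.
$$
Let $\tau_k$ be the first $j\ge3n$ with $\sum_{i=3n}^jy_{k,i}>C_B'N_k$, capped at $4n+1$. Then $\{j<\tau_k\}\in\mathcal F_j$. Sum over $3n\le j<\tau_k$ and take expectations. The increments of $\Phi$ telescope to at most $1$, so
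$$
\mathbb E\sum_{3n\le j<\tau_k}\mathbf 1_{\mathcal A_{k,j}}\le C_B(k+1)^2N_k/\sqrt{\alpha_k}.
$$
Summing over the blocks gives
$$
\mathbb E\sum_k\sum_{3n\le j<\tau_k}\mathbf 1_{\mathcal A_{k,j}}\le C_B\,n\sqrt{\frac{\mathcal L}{n\sqrt\mu}}\ \sum_{k\ge0}(k+1)^22^{-k/4}=o(n).\tag{17}
$$

**Step 5: a slow trajectory has many active times.** The set
$$
\mathcal O=\{\nu:\tfrac14<R<\tfrac34,\ \ K>\tfrac14,\ \ \nu([0,t_1))>\tfrac14\}
$$
is open. It contains every $\nu\in\mathcal T$ with $\frac14<R<\frac34$, since there $K=2\sqrt{R(1-R)}/\rho$. By Step 1 and Lemma 4.2, on the good event at least $cn$ times $j\in[3n,4n]$ have $\nu_j\in\mathcal O$.

Fix such a time. The blocks form an initial segment of $[\mu,1]$, and $1/t$ is decreasing, so $\sum_ks_{k,j}>1/4$. Since $\sum_k8^{-k}/5<1/4$, there is a largest $k$ with $s_{k,j}\ge8^{-k}/5$. For $i>k$, the inequality $w_j([0,1])\ge\mu\mathcal E_j$ gives
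$$
\int_{I_i}t\,d\nu_j\le4\alpha_i^2s_{i,j}/\mu\le2^{-i}\mu.
$$
Recall that $a_j=\min_hR'(h)$. Evaluating at $h=1$ and using (10),
$$
a_j\le\frac{\int t(1-t)^2d\nu_j}{\int(1-t)^2d\nu_j}\le\frac{2\alpha_k+3\mu}{(1-R_j)^2}\le80\alpha_k.
$$
Thus $\mathcal A_{k,j}$ holds, and $j<\tau_k$ by (15).

The sum in (17) is therefore at least $cn$ on the good event, so that event has probability $o(1)$. Hence $\limsup\mathbb P(\mathcal S)\le C/B$. Since $B$ is arbitrary, $\mathbb P(\mathcal S)\to0$. ∎

#### Proof of Proposition 3.2

If $\lambda(\mu+L)/2\in(\mu,L)$, choose $x_0$ with $1/U_0=\lambda(\mu+L)/2$. The step is $2/(\mu+L)$. It multiplies the modulus of both coordinates by $(\kappa-1)/(\kappa+1)$, so the same step repeats forever. Otherwise $|1-\lambda|\ge(\kappa-1)/(\kappa+1)$, and we take $x_0$ to be a top eigenvector. ∎

#### Proof of Theorem 3.3

**Linearization.** The substitution $x\mapsto A^{(p-1)/2}x$ reduces Algorithm 1 to $p=1$. Its update is then
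$$
\mathsf T_\lambda x=x-\lambda\frac{\langle x,Ax\rangle}{\|Ax\|^2}Ax,\qquad\mathsf T_\lambda0=0.
$$
This map is homogeneous and jointly continuous in $(\lambda,x)$, and $\|\mathsf T_\lambda x\|\le2\|x\|$.

For Algorithm 2, choose coordinates with $z=0$ and $\nabla^2\phi(0)=I$, and put $A=\nabla^2f(0)$. The projection satisfies $\nabla\phi(\tilde G)=\nabla\phi(G)-U\nabla f(G)$, where $U>0$ solves
$$
\langle\nabla f(G),G-\tilde G\rangle=f(G)-f(0).
$$
The left side is increasing in $U$. By the inverse function theorem, it equals $U\|AG\|^2+o(\|G\|^2)$, uniformly for bounded $U$. The right side is $\frac12\langle G,AG\rangle+o(\|G\|^2)$. Thus $U=\langle G,AG\rangle/(2\|AG\|^2)+o(1)$. Both types of update are therefore defined near $0$ and equal
$$
\mathsf T_{\lambda/2}G+o(\|G\|),
$$
uniformly in $\lambda$. Here $\lambda/2$ is uniform on $[0,\rho]$.

**Contraction over blocks of bounded length.** Start the linear iteration at a unit vector $x$. Apply Theorem 3.1 with $\delta=1/2$ on the sum of the eigenspaces present in $x$. For some $c_1=c_1(\rho)>0$ and all large $N$,
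$$
\mathbb P\big(\|x_N\|\le e^{-c_1N/\sqrt\kappa}\big)\ge1/2.
$$
Since $\mathbb E\|x_N\|\le1$, this implies
$$
\mathbb E\log\big(\|x_N\|+e^{-c_1N/\sqrt\kappa}\big)\le2-\frac{c_1N}{2\sqrt\kappa}.
$$
Put $c=c_1/3$. For each unit vector there are thus $N$ and $\eta>0$ with
$$
\mathbb E\log(\|x_N\|+\eta)<-cN/\sqrt\kappa-1.\tag{18}
$$
By continuity, (18) holds on a neighborhood of that vector. A finite cover of the sphere gives a common $\eta$ and a bounded measurable choice $N(x)$.

**Transfer.** Divide the iteration into blocks. A block starting at $G\ne0$ has length $N(G/\|G\|)$. If $G$ lies in a sufficiently small ball, the nonlinear and linear iterates stay within $\eta\|G\|$ of each other throughout the block.

Let $n_k$ be the starting time of the $k$th block. By (18), as long as the block starting points remain in this ball,
$$
\log\|G_{n_k}\|+cn_k/\sqrt\kappa\le\log\|G_0\|+\sum_{i<k}\zeta_i,
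$$
where the $\zeta_i$ are uniformly bounded and have conditional means at most $-1$. By Azuma's inequality, the supremum of these sums is tight, uniformly in $G_0$. Within a block, the norm grows by at most a fixed factor.

Hence the iterates stay defined and satisfy (1), with probability tending to $1$ as $G_0\to0$. Apply the strong Markov property at the first entrance into smaller and smaller balls. This shows that (1) holds almost surely on $\{G_n\to0\}$, which proves part 2. For the linear iteration no restriction to a ball is needed, which proves part 1.

**Global convergence.** In part 3, convexity gives, for $G_n\ne z$,
$$
\mathbb E[\|G_{n+1}-z\|^2\mid\mathcal F_n]\le\|G_n-z\|^2-\mathbb E[\lambda_n(2-\lambda_n)]\frac{(f(G_n)-f(z))^2}{\|\nabla f(G_n)\|^2}.
$$
The coefficient is positive because $2\rho<3$. By the supermartingale convergence theorem, almost surely the iterates are bounded and $f(G_n)\to f(z)$. The minimizer is unique, so $G_n\to z$. Part 2 now gives (1). ∎
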